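\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\biboptions{authoryear}

\renewcommand{\qed}{\hfill\mbox{$\blacksquare$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ki}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\Sup}{\bar{\mathcal{S}}}
\newcommand{\Sdn}{\underline{\mathcal{S}}}
\newcommand{\usub}{\subset_{u}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{defin}[teo]{Definition}
\newtheorem{prop}[teo]{Proposition}
\newenvironment{prf}[1][Proof]{\par\medskip\noindent\textbf{#1.}\ }{\qed\par\medskip}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Lyapunov criteria for uniform stability of impulsive systems\\ with eventually uniformly bounded impulse frequency}
\author{Claude}
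\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the two input-to-state stability (ISS) theorems of Mancilla-Aguilar, Haimovich and Feketa for nonlinear time-varying impulsive systems. The theorems assume a Lyapunov function candidate whose nonlinear flow rate has a fixed sign, an integral inequality that links the flow and jump rates to a bound on the impulse frequency, and a divergence condition when the flow may be destabilizing. All their conclusions, weak and strong, are obtained in two measures and with the original uniformity, under unchanged hypotheses. Every case is reduced to the same inequality between elapsed time and number of impulses. For a stabilizing flow, the key step is to multiply an integrated Lyapunov inequality by a crude overshoot bound, because the product is already a $\KL$ estimate. No comparison system is needed, and the ISS bounds are given by explicit formulas.
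\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The state of an impulsive system follows a differential equation except at prescribed instants, where it jumps \citep{SP95}. When only one of these two mechanisms is stabilizing, stability depends on how often the jumps occur. For systems with inputs, the usual question is which impulse-time sequences give input-to-state stability (ISS) in the sense of \citet{Son89}.

\citet{HLT08} treated Lyapunov functions with linear rates, which decay at a rate $c$ along the flow and are multiplied by at most $e^{-d}$ at each jump. Their condition is that $-c(t-s)-dn\le C-\lambda(t-s)$ whenever $(s,t]$ contains $n$ impulses, for some constants $C$ and $\lambda>0$. An exponential estimate then holds as long as the Lyapunov function stays above a level set by the input, and ISS follows.

A nonlinear flow rate $\varphi$ is classically handled through the primitive $F(r)=\int_1^r ds/|\varphi(s)|$, which takes the place of the logarithm \citep{SP95}. \citet{DM13} used it to prove ISS under fixed dwell times. \citet{MH20} obtained uniform and time-varying versions, and \citet{FB19} obtained nonuniform ISS under an average dwell-time condition. \citet{MHF19} then proved the two theorems that concern us. These only restrict the impulse frequency over long intervals, and their bounds are uniform over initial times and impulse-time sequences. They also give strong ISS, in which the bound decays with the number of jumps as well as with time.

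The difficulty with nonlinear rates is that $F$ may be bounded above or below, so that an inequality for $F(V)$ cannot always be inverted to give a $\KL$ bound for $V$. The proof in \citet{MHF19} passes to a scalar comparison inclusion and analyzes it by four separate arguments. These use three auxiliary lemmas, a characterization of $\KL$ bounds by stability and attractivity, and several results and proofs from \citet{MH20}. The closest later argument known to us is that of \citet[Theorem~9]{ABT24} for impulsive switched systems. They add the increments of $F(V)$ over a whole interval and observe that $V$ is below its initial value after a fixed time. The remaining transient is bounded using Lipschitz and bounded-reachability assumptions on the system, and the construction of the $\KL$ function depends on whether $F$ is bounded below. Their conclusion is weak ISS for a given switching signal, so it does not contain the theorems of \citet{MHF19}.

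This paper proves those theorems in full by an argument only a few lines longer than the one for linear rates. Write $\ell$ for elapsed time plus number of jumps, and $r$ and $y$ for the initial and final values of $V$ on an interval where $V$ dominates the input. For a stabilizing flow, we show that
\[
 e^{F(y)}\le e^{C-\lambda \ell}e^{F(r)}\qquad\text{and}\qquad y\le\bar\psi^{k}(r),
\]
where $\bar\psi^k$ is a fixed iterate of a monotone majorant of the jump rate, and then we multiply the two inequalities. The left side of the product, $ye^{F(y)}$, is a $\Ki$ function of $y$ whatever the range of $F$. It can therefore be inverted, and the result is a $\KL$ bound. For a possibly destabilizing flow, the first inequality suffices.

Most ingredients are borrowed. The counting inequality and the treatment of inputs follow \citet{HLT08} and the time-varying extensions in \citet{MH20}. The summation over a whole interval is as in \citet{ABT24}, and the iterates $\bar\psi^k$ appear in \citet{MHF19}. Exponential rescaling of a Lyapunov function is a familiar device \citep{PW96,LTL22}, and the form of our $\KL$ function is the one in \citet{Son98}. Under fixed dwell times, \citet{BA22} deal with a primitive that is bounded below by taking a maximum with an auxiliary $\Ki$ function. Our contribution is the multiplication step, which we have not seen in this setting, and the resulting common proof of all the cases. None of the stability results just cited is used in that proof.

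Section~\ref{sec:defs} fixes the setting and Section~\ref{sec:classes} describes the impulse-time sequences. Section~\ref{sec:iss} states and proves the theorems. Section~\ref{sec:examples} works out two explicit bounds, and Section~\ref{sec:concl} concludes.

\section{Basic definitions}
\label{sec:defs}

The setting is that of \citet{MHF19}.

\subsection{Notation}

The class $\PD$ consists of the continuous functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero and nowhere else. Its strictly increasing members form $\K$, and the unbounded members of $\K$ form $\Ki$. A continuous function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is in $\KL$ if each $\beta(\cdot,t)$ is in $\K$ and $\beta(r,\cdot)$ decreases strictly to zero for each $r>0$. The $k$-fold composition of a function $\psi$ is $\psi^k$, with $\psi^0=\id$.

\subsection{The system}

Let $\Gamma$ be the set of impulse-time sequences, that is, of strictly increasing sequences in $(0,\infty)$, finite or infinite, with no finite accumulation point. For $\gamma\in\Gamma$, let $n^\gamma_{(s,t]}$ be the number of points of $\gamma$ in $(s,t]$. We study
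\begin{equation}
\label{eq:sys}
\begin{aligned}
 \dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\\
 x(t)&=x(t^-)+g(t,x(t^-),u(t)), && t\in\gamma,
\end{aligned}
\end{equation}
with state in $\R^n$. Inputs $u:\R_{\ge0}\to\R^m$ are measurable and locally essentially bounded, and $(t,\xi)\mapsto f(t,\xi,u(t))$ is a Carath\'eodory function for each of them.

A solution with initial time $t_0\ge0$ is a right-continuous function $x:[t_0,T_x)\to\R^n$ with the following two properties. On each of the half-open intervals into which $\gamma$ divides $[t_0,T_x)$, it is locally absolutely continuous and satisfies the differential equation almost everywhere. At each point of $\gamma\cap(t_0,T_x)$, it has a finite left limit and satisfies the jump equation. Neither uniqueness nor $T_x=\infty$ is assumed.

\subsection{Input-to-state stability (ISS)}

The size of an input on an interval $I$ is
\[
 \|u_I\|_\gamma:=\max\Big\{\operatorname*{ess\,sup}_{t\in I}|u(t)|,\ \sup_{t\in\gamma\cap I}|u(t)|\Big\},
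\]
where a supremum over the empty set is zero. To handle the weak and strong properties together, put
\[
 \ell_\kappa(s,t):=t-s+\kappa\, n^\gamma_{(s,t]},\qquad \kappa\in\{0,1\}.
\]

\begin{defin}
Let $h^o,h:\R_{\ge0}\times\R^n\to\R_{\ge0}$ and $\Sq\subset\Gamma$. Suppose that, for some $\beta\in\KL$ and $\rho\in\Ki$,
\begin{equation}
\label{eq:iss}
 h(t,x(t))\le\beta\big(h^o(t_0,x(t_0)),\,\ell_\kappa(t_0,t)\big)+\rho\big(\|u_{(t_0,t]}\|_\gamma\big)
\end{equation}
for every $\gamma\in\Sq$, input $u$, initial time $t_0\ge0$, solution $x$ and $t\in[t_0,T_x)$. Then \eqref{eq:sys} is called weakly $(h^o,h)$-ISS over $\Sq$ if $\kappa=0$, and strongly $(h^o,h)$-ISS over $\Sq$ if $\kappa=1$.
\end{defin}

\section{Classes of impulse-time sequences}
\label{sec:classes}

The first two items below are the uniform subsets, in the sense of \citet{MHF19}, of the classes whose impulse frequency (i.f.) is eventually uniformly bounded by $\varrho$ from above or from below.

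\begin{defin}
\label{def:classes}
Let $\Sq\subset\Gamma$ and $\varrho>0$.
\begin{enumerate}[i)]
\item $\Sq\usub\Sup(\varrho)$ means that for each $\varepsilon>0$ there is $T>0$ such that $n^\gamma_{(s,t]}\le(\varrho+\varepsilon)(t-s)$ whenever $\gamma\in\Sq$, $s\ge0$ and $t-s\ge T$.
\item $\Sq\usub\Sdn(\varrho)$ means the same with the inequality $n^\gamma_{(s,t]}\ge(\varrho-\varepsilon)(t-s)$.
\item $\Sq$ is uniformly incrementally bounded (UIB) if some continuous nondecreasing $\phi:\R_{>0}\to\R_{\ge0}$ satisfies $n^\gamma_{(s,t]}\le\phi(t-s)$ whenever $\gamma\in\Sq$ and $t>s\ge0$.
\end{enumerate}
\end{defin}

These properties will be used only through the average and reverse average dwell-time bounds
\begin{align}
 n^\gamma_{(s,t]}&\le\nu\,(t-s+T) &&\forall\gamma\in\Sq,\ t\ge s\ge0,\label{eq:up}\\
 n^\gamma_{(s,t]}&\ge\nu\,(t-s-T) &&\forall\gamma\in\Sq,\ t\ge s\ge0.\label{eq:down}
\end{align}
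The first two items of the next lemma are essentially Lemma~3.6ii) of \citet{MHF19}.

\begin{lem}
\label{lem:count}
\begin{enumerate}[i)]
\item If $\Sq\usub\Sup(\varrho)$ and $\nu>\varrho$, then \eqref{eq:up} holds for some $T>0$.
\item If $\Sq\usub\Sdn(\varrho)$ and $0\le\nu<\varrho$, then \eqref{eq:down} holds for some $T>0$.
\item If $\Sq$ is UIB, then \eqref{eq:up} holds with $\nu=\phi(1)$ and $T=1$.
\end{enumerate}
\end{lem}

\begin{prf}
In i) and ii), take the $T$ that corresponds to $\varepsilon=|\nu-\varrho|$. For i), enlarge $(s,t]$ to $(s,t+T]$. For ii), the definition covers $t-s\ge T$, and otherwise the right side of \eqref{eq:down} is nonpositive. For iii), cover $(s,t]$ by $\lceil t-s\rceil$ half-open intervals of length one.
\end{prf}

\section{ISS under eventually uniformly bounded i.f.}
\label{sec:iss}

\subsection{Main results}

For a locally Lipschitz function $V:\R_{\ge0}\times\R^n\to\R$, let
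\[
 D_f^+V(t,\xi,\mu):=\limsup_{\delta\to0^+}\frac{V(t+\delta,\xi+\delta f(t,\xi,\mu))-V(t,\xi)}{\delta}.
\]
Such a $V$ is an $(h^o,h)$-ISS Lyapunov function candidate for \eqref{eq:sys} if, for all $(t,\xi,\mu)$,
\begin{align}
 \phi_1(h(t,\xi))\le V(t,\xi)&\le\phi_2(h^o(t,\xi)),\label{eq:sandwich}\\
 D_f^+V(t,\xi,\mu)&\le-p(t)\varphi(V(t,\xi)) &&\text{if }V(t,\xi)\ge\chi(|\mu|),\label{eq:flow}\\
 V(t,\xi+g(t,\xi,\mu))&\le\psi(V(t,\xi)) &&\text{if }V(t,\xi)\ge\chi(|\mu|),\label{eq:jump}\\
 V(t,\xi+g(t,\xi,\mu))&\le\pi(|\mu|) &&\text{if }V(t,\xi)\le\chi(|\mu|).\label{eq:small}
\end{align}
Here $\phi_1,\phi_2,\chi,\pi\in\Ki$, $\psi\in\PD$, $\varphi:\R_{\ge0}\to\R$ is continuous, and $p:\R_{\ge0}\to\R_{\ge0}$ is locally integrable.

\begin{teo}[{\citealp[Theorem~4.1]{MHF19}}]
\label{thm:one}
Assume that \eqref{eq:sys} has an $(h^o,h)$-ISS Lyapunov function candidate with $\varphi\in\PD$ and that, for some $\theta>0$,
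\begin{equation}
\label{eq:hyp1}
 M:=\sup_{a>0}\int_a^{\psi(a)}\frac{ds}{\varphi(s)}<\inf_{t\ge0}\int_t^{t+\theta}p(s)\,ds=:N.
\end{equation}
Then the system is
\begin{enumerate}[a)]
\item strongly $(h^o,h)$-ISS over each $\Sq\usub\Sup(1/\theta)$, when $M>0$;
\item weakly $(h^o,h)$-ISS over $\Gamma$ and strongly $(h^o,h)$-ISS over each UIB set $\Sq$, when $M=0$;
\item strongly $(h^o,h)$-ISS over $\Gamma$, when $M<0<N$.
\end{enumerate}
\end{teo}

\begin{teo}[{\citealp[Theorem~4.2]{MHF19}}]
\label{thm:two}
Assume that \eqref{eq:sys} has an $(h^o,h)$-ISS Lyapunov function candidate with $-\varphi\in\PD$ and that, for some $\theta>0$,
\begin{equation}
\label{eq:hyp2}
 \inf_{a>0}\int_{\psi(a)}^a\frac{ds}{-\varphi(s)}>\sup_{t\ge0}\int_t^{t+\theta}p(s)\,ds
 \qquad\text{and}\qquad
 \int_1^\infty\frac{ds}{-\varphi(s)}=\infty.
\end{equation}
Then the system is strongly $(h^o,h)$-ISS over each $\Sq\usub\Sdn(1/\theta)$.
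\end{teo}

\subsection{Proof technique}

Set $q:=-p$ if $\varphi\in\PD$ and $q:=p$ if $-\varphi\in\PD$, so that the right side of \eqref{eq:flow} is $q(t)|\varphi(V(t,\xi))|$. Define
\[
 F(r):=\int_1^r\frac{ds}{|\varphi(s)|},\qquad E(r):=e^{F(r)}\quad(r>0),\qquad
 M:=\sup_{a>0}\big[F(\psi(a))-F(a)\big].
\]
This $M$ agrees with the one in \eqref{eq:hyp1}, and the infimum in \eqref{eq:hyp2} equals $-M$. The function $E$ is continuous, positive and strictly increasing, with $E(1)=1$. We also use
\[
 \bar\psi(r):=\max\Big\{r,\ \max_{0\le a\le r}\psi(a)\Big\},
\]
which is continuous and nondecreasing, vanishes at zero, and dominates both $\id$ and $\psi$.

The whole proof passes through one inequality, with constants $C\ge0$ and $\lambda>0$:
\begin{equation}
\label{eq:key}
 \int_s^tq(\tau)\,d\tau+M\,n^\gamma_{(s,t]}\le C-\lambda\,\ell_\kappa(s,t)\qquad\forall\gamma\in\Sq,\ t\ge s\ge0.
\end{equation}
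The first proposition derives it from the hypotheses, and the second turns it into a bound on solutions.

\begin{prop}
\label{prop:count}
In each case of Theorems~\ref{thm:one} and~\ref{thm:two} that asserts strong ISS over a set $\Sq$, inequality \eqref{eq:key} holds for that set with $\kappa=1$ and some $C\ge0$, $\lambda>0$. In Theorem~\ref{thm:one}b), it also holds with $\kappa=0$ and $\Sq=\Gamma$.
\end{prop}

\begin{prop}
\label{prop:est}
Let $V$ be an $(h^o,h)$-ISS Lyapunov function candidate for \eqref{eq:sys} such that either
\begin{enumerate}[(A)]
\item $\varphi\in\PD$ and $M<\infty$, or
\item $-\varphi\in\PD$, $M<0$ and $F(r)\to\infty$ as $r\to\infty$.
\end{enumerate}
Let \eqref{eq:key} hold with $\kappa=1$, or with $\kappa=0$ and $M=0$. Put $k:=\lceil C/\lambda\rceil$, $\omega:=\pi+\bar\psi\circ\chi$, $W(0):=\alpha(0):=0$ and, for $r>0$,
\begin{align*}
 W(r)&:=rE(r), & \alpha(r)&:=e^C\bar\psi^k(r)E(r) &&\text{in case (A)},\\
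 W(r)&:=E(r), & \alpha(r)&:=e^CE(r) &&\text{in case (B)}.
\end{align*}
Then $W,\alpha,\omega\in\Ki$. Moreover, for every $\gamma\in\Sq$, input $u$ and solution $x$, the function $v(t):=V(t,x(t))$ satisfies
\begin{equation}
\label{eq:est}
 W(v(t))\le\max\Big\{e^{-\lambda\ell_\kappa(t_0,t)}\alpha(v(t_0)),\ \alpha\big(\omega(\|u_{(t_0,t]}\|_\gamma)\big)\Big\}\qquad\forall t\in[t_0,T_x).
\end{equation}
\end{prop}

\begin{prf}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
Condition \eqref{eq:hyp1} gives (A), and \eqref{eq:hyp2} gives (B) because $p\ge0$. The two propositions thus yield \eqref{eq:est} for each required pair $\kappa$, $\Sq$. By \eqref{eq:sandwich}, inequality \eqref{eq:iss} holds with
\[
 \beta(r,\ell):=(W\circ\phi_1)^{-1}\big(e^{-\lambda\ell}\alpha(\phi_2(r))\big),\qquad
 \rho:=(W\circ\phi_1)^{-1}\circ\alpha\circ\omega.
\]
Since $W,\alpha,\omega,\phi_1,\phi_2\in\Ki$, we have $\beta\in\KL$ and $\rho\in\Ki$.
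\end{prf}

\subsection{Remaining proofs}

\begin{prf}[Proof of Proposition~\ref{prop:count}]
Let $Q:=\sup_{t\ge0}\int_t^{t+\theta}q$, so that $Q=-N$ in Theorem~\ref{thm:one}. In both theorems, $M$ and $Q$ are finite and $M+Q<0$. Write $d=t-s$ and $n=n^\gamma_{(s,t]}$. The interval $(s,t]$ contains $\lfloor d/\theta\rfloor$ consecutive intervals of length $\theta$ and is covered by $\lceil d/\theta\rceil$ of them. Using the former if $q\le0$ and the latter if $q\ge0$, we get
\begin{equation}
\label{eq:q}
 \int_s^tq\le\frac{Q}{\theta}\,d+|Q|.
\end{equation}
When $M=0$, this is \eqref{eq:key} with $\kappa=0$, $\Sq=\Gamma$, $C=N$ and $\lambda=N/\theta>0$.

For $\kappa=1$, we choose $\nu,T\ge0$ with $Q/\theta+M\nu<0$ such that \eqref{eq:up} holds if $M\ge0$ and \eqref{eq:down} holds if $M<0$. In Theorem~\ref{thm:one}a) and Theorem~\ref{thm:two}, Lemma~\ref{lem:count} allows $\nu$ slightly above and slightly below $1/\theta$, respectively. In Theorem~\ref{thm:one}b), take $\nu=\phi(1)$ and $T=1$. In Theorem~\ref{thm:one}c), take $\nu=T=0$.

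Now take $\lambda>0$ so small that $Q/\theta+M\nu+\lambda(1+\nu)\le0$, and also $M+\lambda\le0$ if $M<0$. By \eqref{eq:q},
\begin{align*}
 \int_s^tq+Mn+\lambda(d+n)
 &\le|Q|+\Big[\frac Q\theta+M\nu+\lambda(1+\nu)\Big]d+(M+\lambda)(n-\nu d)\\
 &\le|Q|+|M+\lambda|\,\nu T=:C.
\end{align*}
The last step uses \eqref{eq:up} if $M\ge0$ and \eqref{eq:down} if $M<0$.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{prop:est}]
The properties of $E$ and $\bar\psi$ give $\omega\in\Ki$, $\chi\le\omega$ and $W\le\alpha$. They also give $W,\alpha\in\Ki$ in case (A), since $E\le1$ on $(0,1]$ and $E\ge1$ on $[1,\infty)$. In case (B), $E$ is unbounded, and $E(0^+)=0$ because $E(\psi^j(1))\le e^{jM}\to0$ as $j\to\infty$. So again $W,\alpha\in\Ki$.

Since $V$ is locally Lipschitz, $v$ is right-continuous, is locally absolutely continuous between impulse times, and has left limits $v(\tau^-)=V(\tau,x(\tau^-))$. For the same reason, $\dot v(\tau)=D_f^+V(\tau,x(\tau),u(\tau))$ wherever $\dot v$ exists and the differential equation holds, hence almost everywhere. Fix $t\in[t_0,T_x)$ and a number $b>\|u_{(t_0,t]}\|_\gamma$, so that $\chi(b)>0$.

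\smallskip\noindent\emph{Step 1: if $s\in[t_0,t]$ and $v\ge\chi(b)$ on $[s,t]$, then}
\begin{equation}
\label{eq:decay}
 W(v(t))\le e^{-\lambda\ell_\kappa(s,t)}\alpha(v(s)).
\end{equation}
Conditions \eqref{eq:flow} and \eqref{eq:jump} apply on $(s,t]$, and $F$ is continuously differentiable on $(0,\infty)$. Hence $F\circ v$ has derivative at most $q$ almost everywhere on $(s,t]$, and its increment at each impulse time there is at most $M$. Adding these contributions, applying \eqref{eq:key} and exponentiating gives
\begin{equation}
\label{eq:E}
 E(v(t))\le e^{C-\lambda\ell_\kappa(s,t)}E(v(s)).
\end{equation}
In case (B), this is \eqref{eq:decay}. In case (A), we also have
\begin{equation}
\label{eq:over}
 v(t)\le\bar\psi^k(v(s)).
\end{equation}
Indeed, $v$ does not increase between the $n:=n^\gamma_{(s,t]}$ impulses, so $v(t)\le\bar\psi^n(v(s))$. This proves \eqref{eq:over} if $n\le k$, and also if $M=0$, since then $\bar\psi=\id$. Otherwise $\kappa=1$ and $\lambda n>C$, so \eqref{eq:E} gives $v(t)\le v(s)$, and \eqref{eq:over} holds again. The product of \eqref{eq:E} and \eqref{eq:over} is \eqref{eq:decay}.

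\smallskip\noindent\emph{Step 2: the input.}
It suffices to prove \eqref{eq:est} with $b$ in place of $\|u_{(t_0,t]}\|_\gamma$, and then let $b$ decrease to that value. If $v(t)<\chi(b)$, then $W(v(t))\le\alpha(\omega(b))$. Otherwise, let $s$ be the least point of $[t_0,t]$ such that $v\ge\chi(b)$ on $[s,t]$, which exists by right-continuity. If $s=t_0$, then \eqref{eq:decay} is the required bound.

If $s>t_0$, minimality gives $v(s^-)\le\chi(b)$. When $s\notin\gamma$, we have $v(s)=v(s^-)$. When $s\in\gamma$, one of \eqref{eq:jump} and \eqref{eq:small} applies, so $v(s)\le\max\{\psi(v(s^-)),\pi(b)\}$. Either way $v(s)\le\omega(b)$, and \eqref{eq:decay} gives $W(v(t))\le\alpha(\omega(b))$.
\end{prf}

\section{Examples}
\label{sec:examples}

Both examples are scalar systems without inputs, with $V(t,\xi)=h^o(t,\xi)=h(t,\xi)=|\xi|$.

\subsection{Destabilizing impulses}

Let $c>1$, let $p\ge1$ be locally integrable, and take
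\[
 f(t,\xi)=-p(t)\operatorname{sgn}(\xi)\,\varphi(|\xi|),\qquad \varphi(r)=2\sqrt r\,(1+\sqrt r)^2,\qquad g(t,\xi)=(c-1)\xi.
\]
Then $\psi(r)=cr$ and $F(r)=\frac12-\frac1{1+\sqrt r}$. The range of $F$ is the bounded interval $(-\frac12,\frac12)$, so $0<M\le1$ for every $c$. Let $\Sq$ consist of the sequences with $n^\gamma_{(s,t]}\le1+\frac12\int_s^tp$ for all $t\ge s\ge0$. Writing $P=\int_s^tp\ge t-s$, we have
\[
 -P+Mn^\gamma_{(s,t]}+\tfrac13\ell_1(s,t)\le-\tfrac23P+\tfrac43\big(1+\tfrac12P\big)=\tfrac43.
\]
Thus \eqref{eq:key} holds with $\kappa=1$, $\lambda=1/3$ and $C=4/3$, and $k=4$. Any two values of $E$ have ratio less than $e$, so Proposition~\ref{prop:est} yields
\[
 |x(t)|\le e^{7/3}c^4\,e^{-\ell_1(t_0,t)/3}\,|x(t_0)|.
\]

Here $E$, $C$ and $\lambda$ do not depend on $c$, whereas a solution that starts at $1$ just before an impulse reaches a value close to $c$. Inequality \eqref{eq:E} alone therefore cannot imply a $\KL$ bound, and some further information such as \eqref{eq:over} is necessary.

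For $p\equiv1$, the example falls under Theorem~\ref{thm:one}a) with $\theta=2$. For $p(t)=1+t$, the set $\Sq$ contains the sequence $\{\tau_j\}$ defined by $\int_0^{\tau_j}p=2j$, whose i.f. is unbounded. Theorem~\ref{thm:one} does not cover this sequence, but Proposition~\ref{prop:est} does.

\subsection{Stabilizing impulses}

In the example of \citet[Section~5.2]{MHF19}, the flow map is $f(t,\xi)=\tanh(t)\tanh(\xi)$. A jump sends $\xi$ to $\xi^3/2$ if $|\xi|\le1$, and to $\xi^{1/3}/2$ otherwise. Thus $q(t)=\tanh t\le1$ and $E(r)=\sinh r/\sinh1$. The computation in that paper gives $M=\frac12-\ln(1+e)<-\frac45$, so case (B) applies.

Let $\Sq$ satisfy \eqref{eq:down} with $\nu=2$ and $T=1$. Then
\[
 \int_s^tq+Mn^\gamma_{(s,t]}+\tfrac15\ell_1(s,t)\le\tfrac65(t-s)-\tfrac35n^\gamma_{(s,t]}\le\tfrac65,
\]
and Proposition~\ref{prop:est} gives
\[
 \sinh|x(t)|\le e^{(6-\ell_1(t_0,t))/5}\,\sinh|x(t_0)|.
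\]

\section{Conclusions}
\label{sec:concl}

Both main theorems of \citet{MHF19} have been proved directly along solutions, under their original hypotheses. The conditions on the impulse frequency serve only to establish \eqref{eq:key}. When the flow may be destabilizing, the hypotheses make $e^F$ a $\Ki$ function, and the argument for linear rates carries over. When the flow is stabilizing, $e^F$ need not be of class $\Ki$, but $r\mapsto re^{F(r)}$ always is, and one multiplication by an overshoot bound supplies the extra factor. The weak and strong estimates come from the same computation, with explicit $\beta$ and $\rho$.

\end{document}
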